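\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Oracle Complexity of Convex Minimization\\ with Variable Coordinate Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order block coordinate methods see a function of $N$ variables through $\tau$ partial derivatives and a $\tau\times\tau$ principal minor of its Hessian. We study how many such queries are needed to minimize a convex composite function whose smooth part has an $M$-Lipschitz Hessian. Put $n=N/\tau$ and $Q=MR^3/\epsilon$, where $R$ bounds the distance to a solution and $\epsilon$ is the accuracy. We give a randomized method that uses $\tO(n^2+nQ^{2/7}+n^{5/4}Q^{1/4})$ queries, however ill conditioned the problem is. We prove that every randomized method needs $\Omega(n^2)$ queries and, in polynomially large dimension, $\Omega(nQ^{2/7})$ queries. This determines the complexity, up to logarithms, for $Q\le n^3$ and for $Q\ge n^7$. In the latter range the method improves on optimal lazy Hessian methods by a factor $n^{1/7}$. With a fixed partition into blocks, no bound of this kind is possible.
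\end{abstract}

\section{Introduction}
This paper concerns the convex composite problem
\begin{equation}\label{problem}
 \min_{x\in\R^N}F(x):=f(x)+\Psi(x).
\end{equation}
Here $f$ is convex, its Hessian is $M$-Lipschitz in the operator norm, and $\Psi$ is a known proper closed convex function. We are given $M$, a point $x_0\in\dom\Psi$, and $R$ such that $\|x_0-x_*\|\le R$ for a minimizer $x_*$. Regularized logistic regression is a standard example.

The Flexible Coordinate Descent method (FCD) of Fountoulakis and Tappenden \cite{FT} works on a set $S$ of $\tau$ coordinates that changes between iterations. In its Newton-type version, all its information about $f$ comes from the \emph{block oracle}
\begin{equation}\label{oracle}
 (x,S)\longmapsto\big(f(x),\ \nabla_Sf(x),\ \nabla^2_{SS}f(x)\big),\qquad |S|\le\tau .
\end{equation}
Throughout, $2\le\tau\le N$ and
\[
 n:=N/\tau,\qquad Q:=MR^3/\epsilon .
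\]
A gradient costs about $n$ queries, which we call a \emph{pass}. A Hessian costs about $n$ passes.

The case made in \cite{FT} for variable blocks is that they expose the whole Hessian over time, and that this should protect a method against ill conditioning. The experiments there support this, but the complexity bounds are no better than those of first-order methods. We ask what the oracle \eqref{oracle} is really worth. At high accuracy the answer is that one pass, which sees about a $1/n$ fraction of the Hessian, is worth as much as a complete second-order query and no more, up to logarithms.

\subsection{Literature review}
Lee and Wright \cite{LW} sharpened the analysis of inexact variable metric block methods, with rates that depend on Lipschitz constants of the gradient. For smooth problems with a fixed curvature matrix, Hessian minors are known to help when the spectrum is favourable \cite{SDNA,RK,DNRY}. The closest method in our setting is Stochastic Subspace Cubic Newton \cite{SSCN}. Its bound has leading terms $nLR^2/\epsilon+nQ^{1/2}$, where $L$ is the Lipschitz constant of $\nabla f$.

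With full Hessians the optimal complexity is $\Theta(Q^{2/7})$ \cite{MS,CHJJS,KG,ASS}; see \cite{AH,GKNS} for randomized lower bounds. Assembling every Hessian from minors gives $O(n^2Q^{2/7})$ queries. Lazy methods \cite{DCJ} refresh the Hessian only once every $m$ gradients. Chen et al.\ \cite{CLLZ} obtained $\tO(m+m^{13/21}Q^{2/7})$ iterations. Zhang et al.\ \cite{ZCLZ} improved this to $\tO(m+m^{1/7}Q^{2/7})$ and proved a matching lower bound for lazy algorithms. Taking $m\approx n$ gives $\tO(n^2+n^{8/7}Q^{2/7})$ queries, the best previous bound in terms of $n$ and $Q$ that we know. Quasi-Newton bounds that improve on $\epsilon^{-1/2}$, such as \cite{MP}, and cutting plane bounds use a number of passes that grows polynomially with $N$.

\subsection{Contributions}
\begin{enumerate}
\item \textbf{A lower bound for arbitrary block methods.} In polynomially large dimension, $\Omega(nQ^{2/7})$ queries are necessary (Theorem~\ref{thm:lower}). The method may be randomized, choose its blocks adaptively, move all coordinates at once, and use exact function values. If only the gradient is assumed Lipschitz, as in \cite{FT}, the same construction gives $\Omega(n\sqrt{LR^2/\epsilon})$. On that class the minors bring no worst-case gain over the accelerated gradient method.
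\item \textbf{The cost of one Hessian is unavoidable.} Any bound that is independent of conditioning is at least $n^2/64$, already for quadratics (Theorem~\ref{thm:quad}).
\item \textbf{A method that attains these bounds.} For any $\Psi$, $\tO(n^2+nQ^{2/7}+n^{5/4}Q^{1/4})$ queries suffice (Theorem~\ref{thm:upper}). The third term is dominated unless $n^3<Q<n^7$. The method turns changes of the Hessian into a metric in which later changes have low rank, and recovers those changes from a few rows.
\end{enumerate}
These are statements about information. The method stores $N\times N$ matrices and solves full-dimensional model problems, so its arithmetic cost per step is much higher than that of FCD.

\subsection{Paper outline}
Section~\ref{sec:pre} contains notation and two tools. Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:tech} analyses its steps, and Section~\ref{sec:upper} proves the upper bound. The lower bounds are in Section~\ref{sec:lower}, and a comparison is in Section~\ref{sec:disc}.

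\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|h\|_B=\ip{h}{Bh}^{1/2}$. The notation $\tO$ hides powers of $\log(N+Q)$. Let $F^*=F(x_*)$, $H(x)=\nabla^2f(x)$, and
\[
 g_y(x)=\nabla f(y)+H(y)(x-y),\qquad D(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y},\qquad D_*(y)=D(x_*,y).
\]
Only calls to \eqref{oracle} are counted. All other computation is exact and free.

\paragraph{Normalization.} For the upper bound, add to $\Psi$ the indicator of the ball $\mathcal B$ with centre $x_0$ and radius $R$. Rescale $x$ and $F$ so that $R=1/2$ and $M=1$. Then $\mathcal B$ has diameter one, and the target accuracy is $1/(8Q)$.

\paragraph{Cost of derivatives.} Split rows and columns into groups of size $\lfloor\tau/2\rfloor$ and query pairs of groups. This gives any $s$ rows of $H(y)$ with $O(n(1+s/\tau))$ queries. A product $H(y)u$ can be found to any prescribed accuracy with $O(n)$ queries, since $(\nabla f(y+tu)-\nabla f(y))/t$ has error at most $t\|u\|^2/2$.

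\paragraph{Cuts.} If $v-\nabla f(y)\in\partial\Psi(y)$, then $\ell(u)=F(y)+\ip{v}{u-y}$ satisfies
\begin{equation}\label{cut}
 \ell\le F,\qquad \ell(x_*)\le F^*-D_*(y).
\end{equation}

\subsection{The linearization error of the gradient}
The slack $D_*(y)$ in \eqref{cut} is usually discarded. We use it through the following inequality, which applies the classical gradient bound for nonnegative functions to a translated Bregman distance.

\begin{lemma}\label{lem:lin}
For all $x,y$, we have $\|\nabla f(x)-g_y(x)\|^2\le4M\|x-y\|\,D(x,y)$.
\end{lemma}
\begin{proof}
Let $e=x-y\ne0$ and $\psi(\xi)=D(x+\xi,y+\xi)\ge0$. Then
\[
 \nabla\psi(\xi)=\nabla f(x+\xi)-\nabla f(y+\xi)-H(y+\xi)e=\int_0^1\big(H(y+\xi+se)-H(y+\xi)\big)e\,ds .
\]
So $\nabla\psi$ is Lipschitz with constant $L'=2M\|e\|$, and $0\le\psi(-\nabla\psi(0)/L')\le\psi(0)-\|\nabla\psi(0)\|^2/(2L')$.
\end{proof}

Fix a reference point $\bar y\in\mathcal B$. For $y\in\mathcal B$, the affine map $r_y=g_y-g_{\bar y}$ has linear part $X_y=H(y)-H(\bar y)$, and $\|X_y\|\le1$. Lemma~\ref{lem:lin} gives
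\begin{equation}\label{residual}
 \|r_y(x_*)\|^2\le8\big(D_*(y)+D_*(\bar y)\big).
\end{equation}
Thus each change of the Hessian supplies linear equations that $x_*$ nearly satisfies.

\subsection{Row sampling}
The next lemma combines random estimates of row norms \cite{SS} with the matrix Bernstein inequality \cite{Tropp}. That inequality concerns independent centred symmetric $q\times q$ matrices with $\|Z_i\|\le b$ and $\|\sum\E Z_i^2\|\le\sigma^2$. It states that $\Prob(\|\sum Z_i\|\ge t)\le2q\exp(-t^2/(2\sigma^2+2bt/3))$.

\begin{lemma}\label{lem:sample}
Let $G\in\R^{N\times q}$ with $q\le2N$, and suppose that a product $Gu$ can be computed to any accuracy with $O(n)$ queries. Let $\delta,\rho_0\in(0,1/4]$ and $\Lambda=\log(Nm/\rho_0)$. With $O(n\Lambda)$ queries one can draw a diagonal matrix $\Omega\succeq0$ with $\E\Omega=I$ and the following property. For any fixed $q\times q$ matrices $P_1,\dots,P_m$ of norm at most one, with probability at least $1-\rho_0$:
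\begin{itemize}
\item[(i)] $\Omega$ has $O(\Lambda(1+\|G\|_F^2/\delta^2))$ nonzero entries;
\item[(ii)] $\tr(G^T\Omega G)\ge\frac12\|G\|_F^2-\rho_0$;
\item[(iii)] $\|P_j^TG^T(\Omega-I)GP_j\|\le\delta\|GP_j\|+\delta^2$ for every $j$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $G_i$ be the $i$th row. Compute $Gu$ for $O(\Lambda)$ standard Gaussian vectors $u$, with entrywise error at most $e=\delta\sqrt{\rho_0/(16N)}$. With probability $1-\rho_0/2$, the mean square of the exact $i$th entries lies in $[\frac12\|G_i\|^2,2\|G_i\|^2]$ for all $i$. Let $s_i$ be the root mean square of the computed entries, and put $\omega_i=2(s_i+e)^2$. On this event,
\[
 \|G_i\|^2\le\omega_i,\qquad \omega:=\sum_i\omega_i\le8\|G\|_F^2+\rho_0\delta^2 .
\]
Let $p_i=\min\{1,C\Lambda\omega_i(\delta^{-2}+\omega^{-1})\}$ for a large constant $C$. Independently, set $\Omega_{ii}=1/p_i$ with probability $p_i$, and $\Omega_{ii}=0$ otherwise. A Chernoff bound gives (i).

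Rows with $p_i=1$ cause no error. The others have $\|G_i\|^2/p_i\le\min\{\delta^2,\omega\}/(C\Lambda)$. The scalar Bernstein inequality therefore bounds the deviation of the trace by $\omega/16$, which gives (ii). For (iii), use $b=\delta^2/(C\Lambda)$, $\sigma^2=b\|GP_j\|^2$ and $t=\delta\|GP_j\|+\delta^2$. The failure probability for each $j$ is at most $2qe^{-3C\Lambda/8}$.
\end{proof}
Taking $\delta=1/4$ and $P_1=(I+G^TG)^{-1/2}$ in (iii) gives
\begin{equation}\label{spectral}
 \tfrac12(I+G^TG)\preceq I+G^T\Omega G\preceq\tfrac32(I+G^TG).
\end{equation}

\section{The Algorithm}\label{sec:alg}
The outer scheme is Monteiro--Svaiter acceleration \cite{MS}, with the momentum damping of Carmon et al.\ \cite{CHJJS}. It keeps a quadratic estimate function $\phi$, whose Hessian $B\succeq I$ is the current metric. Besides the usual cuts, we add sampled versions of $\|r_y\|^2$ to $\phi$. By \eqref{residual}, these terms can be charged to the slack in the cuts. They enlarge $B$ in the directions where the Hessian changes.

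The method first reads $\nabla f(x_0)$ and $H(x_0)$. It sets $x=\bar y$ equal to a minimizer of $\Psi$ plus the quadratic Taylor model of $f$ at $x_0$. It then runs the following stage for $A_0=1,2,4,\dots$, as long as $A_0<80Q$, and returns the final $x$.

\medskip\noindent\textbf{Algorithm 1} (one stage, with input $x,\bar y,A_0$).
\begin{enumerate}
\item Read $\nabla f(\bar y)$ and $H(\bar y)$. Set $A=A_0$, $z=x_0$, $\phi(u)=A_0F(x)+\frac12\|u-x_0\|^2$, and
\[
 T=\big\lceil\max\{A_0^{2/7},(nA_0)^{1/4}\}\big\rceil,\qquad a=A_0/T,\qquad\lambda=T^2/(2A_0).
\]
\item Start an \emph{iteration}. Let $\mu$ be the least number in $\{\lambda,2\lambda,4\lambda,\dots\}$ that is at least $4$. Set $\widehat H=H(\bar y)$.
\item Start a \emph{substep}. Set $\tilde x=(Ax+az)/(A+a)$, and compute $h,y,\nu,v$ from \eqref{model} and \eqref{defv}.
\item Set $\gamma=\lambda/(2\nu)$. Add $a\gamma\,(F(y)+\ip{v}{\cdot-y})$ to $\phi$, and call \textsc{Learn}$(y,a\gamma/80)$.
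\item Let $z^+=\argmin_{\mathcal B}\phi$ and $d=\|h\|_B+\|z^+-z\|/T$, where $B$ is the metric used in Step 3. Set $z=z^+$.
\item If $d\le\mu/16$ and $\mu>\lambda$, halve $\mu$, set $\widehat H=\textsc{Estimate}(y,\mu/8)$, and go to Step 3.
\item With sums over the substeps of this iteration and $\Gamma=\sum\gamma$, set
\[
 x\leftarrow\frac{(1-\Gamma)Ax+(A+a)\sum\gamma y}{A+\Gamma a},\qquad A\leftarrow A+\Gamma a .
\]
If $A<5A_0$, go to Step 2.
\item Return $x$ and a new $\bar y$, drawn from the points $y$ of all substeps of the stage with probabilities proportional to $\gamma$.
\end{enumerate}
Since $\nu\ge\mu$, we have $\Gamma\le\sum\lambda/(2\mu)\le1$. Hence Step 7 forms a convex combination, and $x,\tilde x,y,\bar y$ stay in $\mathcal B$.

\subsection{The search direction (Step 3)}
With $B=\nabla^2\phi$, let
\begin{gather}
 h\in\argmin_h\Big\{\ip{\nabla f(\tilde x)}{h}+\tfrac12\ip{h}{\widehat Hh}+\tfrac\mu2\|h\|_B^2+\tfrac23\|h\|_B^3+\Psi(\tilde x+h)\Big\},\label{model}\\
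 y=\tilde x+h,\qquad\nu=\mu+2\|h\|_B,\qquad v=\nabla f(y)-\nabla f(\tilde x)-\widehat Hh-\nu Bh.\label{defv}
\end{gather}
This takes two gradients. The optimality condition for \eqref{model} says that $v-\nabla f(y)\in\partial\Psi(y)$.

\subsection{Learning the metric (Step 4)}
\textsc{Learn}$(y,w)$ runs through $t=2^{-j}w,\dots,w/2,w$, where $j\ge0$ is the least integer with $2^{-j}w\le1$. At level $t$ it applies Lemma~\ref{lem:sample} with $G=\sqrt t\,X_yB^{-1/2}$ and $\delta=1/4$, where $B$ is the current metric. It reads the sampled rows of $H(y)$ and adds $\frac t2\ip{r_y(u)}{\Omega r_y(u)}$ to $\phi(u)$. The metric becomes $B+tX_y\Omega X_y$.

Sampling through a chain of scales follows \cite{KLMMS}. Charging rows to a log-determinant, as we do below, follows \cite{CMP}.

\subsection{The Hessian approximation (Step 6)}
The oracle gives rows in the original coordinates, which are unrelated to the metric. \textsc{Estimate}$(y,\eta)$ deals with this by using the symmetry of the Hessian. Put $W=B^{-1/2}$ and $C=6X_yW/\eta$.

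First apply Lemma~\ref{lem:sample} to $C$ with $\delta=1/4$, obtaining $\Omega_1$, and form $\Sigma=I+C^T\Omega_1C$. Let $J\ge1$ be the least integer with $\|\Sigma\|<4^{J+1}$. For $0\le j\le J$, let $\Pi_j$ be the spectral projector of $\Sigma$ for $[4^j,4^{j+1})$. Write $\Pi_{\le j}$ and $\Pi_{<j}$ for the partial sums.

Next put $K=\sum_{j\ge1}2^jW\Pi_j$, and apply Lemma~\ref{lem:sample} to $[K\ \ C]$ with $\delta=1/(4J)$, obtaining $\Omega_2$. Let $Y=W\Omega_2C$, and let $\widehat Y$ be the symmetric part of
\begin{equation}\label{triangle}
 \sum_{j=1}^J\Big(\Pi_jY\Pi_{\le j}+(\Pi_jY\Pi_{<j})^T\Big).
\end{equation}
Return $\widehat H=H(\bar y)+\frac\eta6W^{-1}\widehat YW^{-1}$. Both $\Sigma$ and $Y$ are computed from the sampled rows of $H(y)$.

\section{Technical results}\label{sec:tech}
It is convenient to analyse an \emph{ideal run}. Whenever a draw violates (i)--(iii) of Lemma~\ref{lem:sample}, for the matrices $P_j$ used in the proofs, the ideal run replaces $\Omega$ by $I$ and receives the rows free of charge. Then (ii), (iii) and the cost bound in (i) always hold, and $\E\Omega\preceq2I$ conditionally on the past. Lemmas~\ref{lem:learn}--\ref{lem:stage} concern the ideal run.

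\begin{lemma}\label{lem:learn}
Suppose that \textsc{Learn}$(y,w)$, with $w\le A_0$, adds $\pi\ge0$ to $\phi$ and increases $\log\det B$ by $\Delta$. Then it uses $\tO(n(1+\Delta/\tau))$ queries, and the new metric satisfies
\begin{equation}\label{frob}
 w\|X_yB^{-1/2}\|_F^2\le15\Delta+2\rho_0 .
\end{equation}
Conditionally on the past, $\E\pi(x_*)\le16w(D_*(y)+D_*(\bar y))$, and the expected increase of $\tr B$ is at most $4wN$.
\end{lemma}
\begin{proof}
We claim that $tX_y^2\preceq4B$ at the start of level $t$. This holds at the first level, since $t\le1$. By \eqref{spectral}, the updated metric satisfies $B^+\succeq\frac12(B+tX_y^2)$, which gives the claim at level $2t$.

Hence $G^TG\preceq4I$, and so $I+G^T\Omega G\preceq\frac{15}2I$. Since $\log(1+s)\ge s/(1+s)$, the increase of $\log\det B$ at this level is
\[
 \Delta_t=\log\det(I+G^T\Omega G)\ge\tfrac2{15}\tr(G^T\Omega G).
\]
By (ii), $\|G\|_F^2\le15\Delta_t+2\rho_0$. Summing (i) over the levels gives the cost. The last level gives \eqref{frob}, because $B$ only increases. The two expectations follow from $\sum t\le2w$, $\E\Omega\preceq2I$, \eqref{residual} and $\tr X_y^2\le N$.
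\end{proof}

\begin{lemma}\label{lem:est}
For $\eta\ge\lambda/8$, \textsc{Estimate}$(y,\eta)$ returns $\widehat H$ with $-\eta B\preceq\widehat H-H(y)\preceq\eta B$. It uses $\tO\big(n+n\|X_yB^{-1/2}\|_F^2/(\tau\eta^2)\big)$ queries.
\end{lemma}
\begin{proof}
By \eqref{spectral}, $J=O(\log(2+1/\eta))$ and $C^TC\preceq2\Sigma$. Thus $\|C\Pi_{\le j}\|\le3\cdot2^j$. Also by \eqref{spectral}, the $i$th eigenvalue $s$ of $\Sigma$ is at most $\frac32(1+\sigma_i(C)^2)$, so $s\le3\sigma_i(C)^2$ whenever $s\ge4$. Since $\|W\|\le1$,
\[
 \|K\|_F^2\le\sum_{j\ge1}4^j\operatorname{rank}\Pi_j\le3\|C\|_F^2 .
\]
The cost now follows from (i).

For the second draw, use (iii) with $P_j=\operatorname{diag}(\Pi_j,\Pi_{\le j})$, $1\le j\le J$. The matrix $[K\ \ C]P_j=[2^jW\Pi_j\ \ C\Pi_{\le j}]$ has norm at most $4\cdot2^j$. The off-diagonal block in (iii) is $2^j\Pi_j(Y-WC)\Pi_{\le j}$, so
\[
 \|\Pi_j(Y-WC)\Pi_{\le j}\|\le5\delta .
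\]
The matrix $WC=6WX_yW/\eta$ is symmetric. Substituting it for $Y$ in \eqref{triangle} therefore gives $WC-\Pi_0WC\Pi_0$. It follows that $\|\widehat Y-WC\|\le10J\delta+\|C\Pi_0\|\le6$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:step}
Each substep increases $\min_{\mathcal B}\phi$ by at least $\gamma\big((A+a)F(y)-AF(x)\big)+T^2d^2/16$.
\end{lemma}
\begin{proof}
At Step 3 we always have
\[
 -\tfrac\mu4B\preceq\widehat H-H(\tilde x)\preceq\tfrac\mu4B.
\]
In the first substep this holds because $\|\tilde x-\bar y\|\le1\le\mu/4$. In a later substep, $\tilde x$ is within distance $d\le\mu/8$ of the previous $y$, where $d$ is the previous value and $\mu$ the current one; here we used $a/(A+a)\le1/T$. Lemma~\ref{lem:est} contributes the other $\mu/8$.

Taylor's formula and $B\succeq I$ now give $\|v+\nu Bh\|_{B^{-1}}\le\frac\mu4\|h\|_B+\frac12\|h\|^2\le\frac\nu4\|h\|_B$. Therefore
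\[
 -\ip vh\ge\tfrac34\nu\|h\|_B^2,\qquad\|v\|_{B^{-1}}\le\tfrac54\nu\|h\|_B .
\]
Let $\ell$ be the cut. Since it is affine and $\ell(x)\le F(x)$,
\[
 a\ell(z)=(A+a)\ell(\tilde x)-A\ell(x)\ge(A+a)F(y)-AF(x)+\tfrac34A_0\nu\|h\|_B^2 .
\]
The old function satisfies $\phi(z^+)\ge\phi(z)+\frac12\|z^+-z\|_B^2$, and $\pi\ge0$. So the minimum increases by at least
\[
 \tfrac12\|z^+-z\|_B^2+a\gamma\ell(z^+)\ge\tfrac14\|z^+-z\|^2+a\gamma\ell(z)-a^2\gamma^2\|v\|_{B^{-1}}^2 .
\]
Insert the preceding bounds and use $\gamma\nu=\lambda/2$, $A_0\lambda=T^2/2$ and $a\lambda=T/2$. The coefficient of $\|h\|_B^2$ is $(\frac3{16}-\frac{25}{256})T^2\ge T^2/12$. Finally, Cauchy--Schwarz gives $\frac{T^2}{12}\|h\|_B^2+\frac14\|z^+-z\|^2\ge T^2d^2/16$.
\end{proof}

\section{Complexity of the algorithm}\label{sec:upper}
We measure the quality of a pair $(x,\bar y)$ by $\xi=F(x)-F^*+D_*(\bar y)$.

\begin{lemma}\label{lem:stage}
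If the input of a stage has $\E\xi\le1/A_0$, then its output has $\E\xi^+\le1/(2A_0)$. In expectation the stage makes $O(T)$ iterations and, for $\rho_0\le1/T$, uses $\tO(n^2+nT)$ queries.
\end{lemma}
\begin{proof}
\emph{Accuracy.} Sums below run over the substeps made so far. Let $\mathcal P=\sum T^2d^2/16$. Initially $\min_{\mathcal B}\phi=AF(x)$. By Lemma~\ref{lem:step} and convexity of $F$, after each iteration we have $AF(x)+\mathcal P\le\min_{\mathcal B}\phi\le\phi(x_*)$. Since $\sum a\gamma=A-A_0$, \eqref{cut} gives
\[
 A(F(x)-F^*)+\mathcal P+\sum a\gamma D_*(y)\le\tfrac18+A_0(F(x_{\rm in})-F^*)+\sum\pi(x_*),
\]
where $x_{\rm in}$ is the input point. Each $y$ and $\gamma$ is fixed before the corresponding call to \textsc{Learn}. So Lemma~\ref{lem:learn} gives
\[
 \E\sum\pi(x_*)\le\tfrac15\,\E\sum a\gamma\big(D_*(y)+D_*(\bar y)\big).
\]
We always have $\sum a\gamma\le5A_0$, and $D_*$ is bounded on $\mathcal B$. Hence, for the stage stopped after any fixed number of iterations,
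\begin{equation}\label{potential}
 \E\Big[A(F(x)-F^*)+\mathcal P+\tfrac45\sum a\gamma D_*(y)\Big]\le\tfrac18+A_0\E\xi\le\tfrac98 .
\end{equation}

An iteration that ends with $d>\mu/16$ adds at least
\[
 2^{-12}T^2\lambda^2=2^{-14}T^6/A_0^2\ge2^{-14}/T
\]
to $\mathcal P$. Any other iteration ends with $\mu=\lambda$ and $\nu\le2\lambda$, so it adds at least $a/4$ to $A$; there are at most $20T$ of these. By \eqref{potential}, the expected number of iterations is $O(T)$. In particular the stage terminates almost surely, and \eqref{potential} holds at termination by Fatou's lemma. At that time $A\ge5A_0$ and $\sum a\gamma\ge4A_0$. Step 8 then gives $3A_0\E\xi^+\le9/8$, which proves the first claim.

\emph{Cost.} Each iteration has $O(\log2A_0)$ substeps. A substep with parameter $\mu$ is followed by \textsc{Estimate} only if $\nu\le2\mu$. In that case the weight $w=a\gamma/80$ satisfies
\[
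 w\mu^2\ge a\lambda^2/320=T^3/(1280A_0),
\]
and the tolerance is $\eta=\mu/16$. By Lemmas~\ref{lem:learn} and~\ref{lem:est}, the whole substep costs
\[
 \tO\Big(n+\frac n\tau(\Delta+\rho_0)\Big(1+\frac{A_0}{T^3}\Big)\Big).
\]
The numbers $\Delta$ sum to $\log\det B$ for the final metric. Lemma~\ref{lem:learn} gives $\E\tr B\le N(1+A_0)$, so $\E\log\det B\le N\log(1+A_0)$ by concavity. Including Step 1, the expected cost is $\tO(n^2+nT+n^2A_0/T^3)$. The last term is at most $nT$ because $T^4\ge nA_0$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $\epsilon>0$ and $\rho\in(0,1/2)$, there is a randomized algorithm for \eqref{problem} that makes
\[
 \tO\big(n^2+nQ^{2/7}+n^{5/4}Q^{1/4}\big)\log(1/\rho)
\]
queries to \eqref{oracle} and returns $x$ with $\Prob(F(x)-F^*\le\epsilon)\ge1-\rho$.
\end{theorem}
\begin{proof}
At the initial point $x=\bar y$, the vector $v=\nabla f(x)-g_{x_0}(x)$ defines a cut, and $\|v\|\le1/8$. By \eqref{cut}, $\xi\le\ip{v}{x-x_*}\le1$. Applying Lemma~\ref{lem:stage} to each stage, the ideal run ends with $\E\xi\le1/(80Q)$. Its expected cost is $\tO(n^2+nQ^{2/7}+n^{5/4}Q^{1/4})$.

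The expected number of draws in the ideal run is bounded by a polynomial in $N+Q$ that does not depend on $\rho_0$. We can therefore choose $1/\rho_0$ polynomial in $N+Q$ so that the actual and ideal runs coincide with probability at least $9/10$. Abort the actual run, returning $x_0$, if it exceeds ten times the bound on the expected cost. By Markov's inequality for the cost and for $\xi$, the run reaches accuracy $1/(8Q)$ with probability at least $7/10$. Repeat it $O(\log(1/\rho))$ times and keep the point with the least value of $F$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
In this section $\Psi=0$ and $x_0=0$, and we drop the normalization. An algorithm may choose its queries and its output as arbitrary measurable functions of earlier answers and its own randomness. It \emph{fails} if its output has error greater than $\epsilon$.

\subsection{The accuracy-dependent term}
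We use Nemirovski's maximum of shifted pieces \cite{NY}, smoothed in the spirit of \cite{AH,GKNS}. To make each piece cost a whole pass, we place it on a hidden sparse set of coordinates, a constant fraction of which must be found. One exact function value could encode that entire set. We prevent this with a tiny dense perturbation, which limits what each value reveals, as noise does in adaptive sparse recovery \cite{PW}.

Let $\theta\in\{0,1\}^N$ have independent entries with mean $k/N$. Let $g$ be an independent standard Gaussian vector, and put
\begin{equation}\label{weights}
 w_i=\theta_i+N^{-2}+N^{-3}g_i .
\end{equation}

\begin{lemma}\label{lem:hidden}
Let $N\ge4$. Suppose that in each of $K$ adaptive rounds a procedure reads $(\theta_i,w_i)$ on a set of coordinates and then obtains two linear functionals of $w$. Suppose that it reads at most $N/50$ coordinates in total. Then it reads more than $k/5$ coordinates with $\theta_i=1$ with probability at most $N^{16K^2}e^{-k/4}$.
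\end{lemma}
\begin{proof}
Every observation of $w$ is linear, and we may orthonormalize the functionals as they arrive. If a unit vector $u$ is orthogonal to all earlier functionals, then, given $\theta$ and the past, $\ip{u}{w-N^{-2}\mathbf 1}$ is normal with mean $\ip u\theta$ and standard deviation $N^{-3}$. Call this observation \emph{local} if $\theta$ has been read on the support of $u$, and \emph{global} otherwise.

We can arrange that there are at most $4K^2$ global observations. Let $E$ be the set read so far. The span of the functionals has the form $\R^E\oplus V$, with $V$ supported outside $E$. To read a new set $S$ disjoint from $E$, first read $\theta_S$, and then observe the restrictions to $S$ of a basis of $V$. This makes at most $\dim V$ global observations. The span becomes $\R^E\oplus P_SV\oplus P_{S^c}V$, where $P_S$ is the coordinate projector. Complete the reading with an orthonormal basis of the complement of $P_SV$ in $\R^S$. These vectors are orthogonal to the whole span, so they are local. The new space $V$ is $P_{S^c}V$. Each of the two further functionals adds at most one global observation and one dimension to $V$. Thus $\dim V\le2K$, and the total is at most $K(2K+2)\le4K^2$.

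Since $|\ip u\theta|\le\sqrt N$, all the normal densities above lie under a single envelope of integral $1+2N^{7/2}/\sqrt{2\pi}\le N^4$. Consider a second experiment in which each global observation is drawn from the normalized envelope. For each $\theta$, the true law of the transcript is at most $N^{16K^2}$ times its law in the second experiment. In the second experiment the transcript depends only on the entries of $\theta$ that were read. The number of ones found is then dominated by a binomial variable of mean at most $k/50$. It exceeds $k/5$ with probability at most $(e/10)^{k/5}\le e^{-k/4}$.
\end{proof}

Let $\zeta_0,\zeta_1,\dots$ be independent, with density $p(s)$ proportional to $(1-s^2)^4$ on $[-1,1]$. Define
\[
 \Phi_j(t_0,\dots,t_j)=\E\max_{i\le j}(t_i+\zeta_i).
\]
This function is convex and nondecreasing in each argument, and it lies between $\max t_i$ and $1+\max t_i$. An argument that is more than $2$ below the maximum can be deleted without changing the value.

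\begin{lemma}\label{lem:smooth}
The derivatives of $\Phi_j$ of orders one to three are bounded in Euclidean operator norm by an absolute constant.
\end{lemma}
\begin{proof}
Let $\bar p$ be the joint density and let $u$ be a unit vector. Put one derivative on the $1$-Lipschitz maximum and the others on $\bar p$. The $r$th derivative along $u$ is then at most $\E|\partial_u^{r-1}\bar p/\bar p|$. With $s_i=(p'/p)(\zeta_i)$ and $q_i=(p''/p)(\zeta_i)$,
\[
 \partial_u\bar p/\bar p=\sum_iu_is_i,\qquad\partial_u^2\bar p/\bar p=\sum_iu_i^2q_i+2\sum_{i<l}u_iu_ls_is_l .
\]
The variables $s_i$ and $q_i$ have mean zero and finite variance, so the terms in each sum are uncorrelated. Both second moments are therefore bounded independently of $j$. Polarization handles mixed directions.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $T_*=\min\{Q^{2/7},(LR^2/\epsilon)^{1/2}\}$, and suppose that $T_*\ge C$ and $N\ge C(nT_*)^6$. Then every algorithm making at most $nT_*/C$ queries fails with probability at least $1/2$ on some convex $f$ with $L$-Lipschitz gradient, $M$-Lipschitz Hessian, and a minimizer of norm at most $R$.
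\end{theorem}
\begin{proof}
\emph{The instance.} Let $T=\lfloor T_*/C_0\rfloor$ for a large constant $C_0$; the constant $C$ is chosen afterwards. Put
\[
 K=\lceil n/100\rceil,\qquad k=\lceil100K^2\ln N\rceil,\qquad R_1=150T^{3/2}.
\]
The assumption on $N$ makes $T^2k^2/N$, $KT^2kR_1^2/N$ and $Te^{-k/300}$ as small as we wish. Draw $(\theta^j,w^j)$, $1\le j\le T$, independently as in \eqref{weights}, and let $I_j$ be the support of $\theta^j$. Define
\begin{align*}
 \ell_0(x)&=5(1+\|x\|^2)^{1/2}-140T^{3/2},\\
 \ell_j(x)&=\Big(1+\sum_iw_i^jx_i^2\Big)^{1/2}-\frac2{\sqrt k}\ip{w^j}x-10j,\qquad1\le j\le T.
\end{align*}
Let $f_j=\Phi_j(\ell_0,\dots,\ell_j)$ and $f=f_T$. Let $\mathcal G$ be the event that the sets $I_j$ are disjoint, that $0.9k\le|I_j|\le1.1k$, and that $0\le w_i^j-\theta_i^j\le2N^{-2}$ for all $i,j$. Chernoff and union bounds give $\Prob(\mathcal G)\ge0.99$. The deterministic estimates below are made on $\mathcal G$, where $f$ is convex.

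\emph{Smoothness.} Put $\|h\|_0=\|h\|$ and $\|h\|_j^2=\sum_iw_i^jh_i^2$. Then $\sum_j\|h\|_j^2\le3\|h\|^2$. For $r=1,2,3$, the $r$th derivative of $\ell_j$ along $h$ is $O(\|h\|_j^r)$; for the linear term use Cauchy--Schwarz. The vector of these derivatives thus has Euclidean norm $O(\|h\|^r)$. By Lemma~\ref{lem:smooth} and the chain rule, the second and third derivatives of $f$ are bounded by an absolute constant.

\emph{The minimum.} The point $x^\circ=20Tk^{-1/2}\sum_j\theta^j$ has norm at most $21T^{3/2}$. Hence $\ell_0(x^\circ)\le-30T^{3/2}$. For $j\ge1$,
\[
 \ell_j(x^\circ)\le(2+440T^2)^{1/2}-36T-10\le-15T-8.
\]
So $f(x^\circ)\le-15T-7$. Also $\ell_j(x)\le4\|x\|$ for all $x$ and $j\ge1$, whereas $\ell_0(x)>4\|x\|+10$ for $\|x\|>R_1$. Outside the ball of radius $R_1$, therefore, $f=f_j=\ell_0>0$ for all $j$. The minimum is attained inside this ball.

\emph{The simulation.} Count the output as one more query, and consider an algorithm with at most $KT$ queries. Divide them into consecutive groups of $K$, and answer group $j$ using $f_j$. (Answer zero if the formula is undefined, which cannot happen on $\mathcal G$.) Let $x$ be a query in group $j$ with $\|x\|\le R_1$. For every $l$ the perturbation is negligible at $x$:
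\[
 2k^{-1/2}|\ip{w^l-\theta^l}x|\le0.1,\qquad\sum_i(w_i^l-\theta_i^l)x_i^2\le0.1 .
\]
For $l>j$, the point $x$ is independent of $I_l$. Thus $\|x_{I_l}\|>1/2$ has probability at most $4kR_1^2/N$. With probability $0.99$ this occurs for no such pair $(x,l)$, and then
\begin{equation}\label{future}
 \ell_l(x)\le3-10l\le-10j-7\qquad(l>j).
\end{equation}

Call $i$ \emph{heavy} for $x$ if $|x_i|\ge1/(4\sqrt k)$. There are at most $16kR_1^2$ heavy coordinates. Given $w^1,\dots,w^{j-1}$, the answer to any query $(x,S)$ in group $j$ is determined by $w_S^j$, $\ip{w^j}x$ and $\sum_iw_i^jx_i^2$. So the group can be simulated by a procedure as in Lemma~\ref{lem:hidden}. Let it read the first $K-1$ blocks, and also the heavy coordinates of each of the group's query points that lies in the ball. It reads at most $(K-1)\tau+16KkR_1^2\le N/50$ coordinates. Except with probability $N^{-9}$ per group, each such $x$ therefore has at most $k/5$ heavy coordinates in $I_j$. In that case
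\[
 \frac2{\sqrt k}\ip{w^j}x\le\frac2{\sqrt5}\|x_{I_j}\|+0.55+0.1,
\]
and so
\begin{equation}\label{present}
 \ell_j(x)\ge-10j-1 .
\end{equation}

With probability at least $0.9$, the event $\mathcal G$, \eqref{future} and \eqref{present} all hold. Then $f=f_j$ near every query in group $j$, so the simulation is the true run on $f$. The output satisfies $f(x)\ge-10T-1>\min f+T$. By averaging, some instance in $\mathcal G$ forces this with probability at least $1/2$.

\emph{Scaling.} Replace $f$ by $(\epsilon/T)f(R_1x/R)$. The error now exceeds $\epsilon$, and a minimizer has norm at most $R$. The Lipschitz constants of the gradient and Hessian are $O(\epsilon T^2/R^2)$ and $O(\epsilon T^{7/2}/R^3)$. These are at most $L$ and $M$ if $C_0$ is large. Finally, $KT-1\ge nT_*/C$ if $C$ is large.
\end{proof}

\subsection{The quadratic term}
\begin{theorem}\label{thm:quad}
For all $\epsilon,R>0$, every algorithm making fewer than $n^2/64$ queries fails with probability at least $1/2$ on some convex quadratic with a minimizer of norm at most $R$.
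\end{theorem}
\begin{proof}
Let $A$ be $I$ plus an isotropic Gaussian symmetric matrix, scaled so that $\frac12I\preceq A\preceq2I$ with probability at least $0.99$. Fix $b$ with $\|b\|=R/2$. Let $f(x)=\kappa(\frac12\ip x{Ax}-\ip bx)$, so that $x_*=A^{-1}b$. A query reveals at most $2\tau^2$ linear functionals of $A$. It suffices to consider procedures that make $m<N^2/32$ adaptive linear measurements, which we may take to be orthonormal. Let $\mathcal L_t$ be the span of the first $t$ of them. Given their values, $A$ is Gaussian on a translate of $\mathcal L_t^\perp$.

We first show that $x_*$ cannot be found exactly. Put
\[
 W_t(x)=\{u:\ ux^T+xu^T\in\mathcal L_t\}.
\]
On the translate, the rational map $A\mapsto x_*$ has derivative $E\mapsto-A^{-1}Ex_*$, of rank $N-\dim W_t(x_*)$. We claim that $\dim W_t(x_*)<N/2$ almost surely for all $t\le m$. This is clear for $t=0$.

For the inductive step, let $Z=\{x:\dim W_{t+1}(x)\ge N/2\}$. This set is determined before measurement $t+1$ is answered. Suppose that it contains linearly independent vectors $x_1,\dots,x_d$, where $d=\lfloor N/4\rfloor$. Note that $d\ge N/8$, since $N^2>32$. Let $P$ project onto the orthogonal complement of these vectors. Then $P\mathcal L_{t+1}$ contains the independent spaces $\{Pux_i^T:u\in W_{t+1}(x_i)\}$, $1\le i\le d$. Hence
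\[
 t+1\ge d(N/2-d)\ge N^2/32,
\]
a contradiction. So $Z$ lies in a subspace of dimension less than $N/4$. A rational map whose derivative somewhere has rank greater than $N/2$ takes values in that subspace only on a null set. This proves the claim. After $m$ measurements, $x_*$ is thus a nonconstant rational function of a Gaussian vector. It equals the output with probability zero.

For $\eta\ge0$, let $V^\eta$ be the best probability of producing $x$ with $\|x\|\le2R$ and $\|Ax-b\|\le\eta$. We have shown that $V^0=0$. Compute $V^\eta$ by backward induction over the measurements. The conditional law of $A$ is weakly continuous in the measurements and their values. So the final conditional probability of success is upper semicontinuous in these and in $x$, and it decreases to its value at $\eta=0$ as $\eta\downarrow0$. Both properties are preserved when we integrate over the next Gaussian answer. They are also preserved when we maximize over the compact set of outputs or of next unit measurements. Hence $V^\eta\downarrow0$.

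Choose $\eta\in(0,R/2]$ with $V^\eta\le0.1$, and put $\kappa=4\epsilon/\eta^2$. When $\frac12I\preceq A\preceq2I$, we have $\|x_*\|\le R$, and every $\epsilon$-solution satisfies $\|Ax-b\|\le\eta$ and $\|x\|\le2R$. Averaging over these $A$ finishes the proof.
\end{proof}

\section{Discussion and comparison}\label{sec:disc}
\subsection{Fixed blocks}
Suppose that $S$ must be one block of a fixed partition with at least two blocks of size $\tau$. Call their variables $u$ and $v$. For $0\prec A\preceq I$, consider
\[
 f(u,v)=\tfrac12\|u\|^2+\tfrac12\|v\|^2-\ip u{(I-A)v}-\ip b{u+v}.
\]
The available minors do not depend on $A$, and a query can be answered with one product with $A$. With $s=(u+v)/2$ and $t=(u-v)/2$, we have $f=\ip s{As}-2\ip bs+\ip t{(2I-A)t}$. Minimizing $f$ therefore solves a general positive definite system of order $\tau$. At high accuracy this takes $\Omega(\tau)$ matrix--vector products, even with randomization \cite{BHSW}. Multiplying $f$ by a large constant leaves its Hessian constant, so this applies for every $Q$. Thus Theorem~\ref{thm:upper} is false for fixed blocks, already when $n=2$.

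\subsection{Comparison of complexity results}
The table counts queries to \eqref{oracle}, up to constants and logarithms. The first row lists only the leading terms, and there $R$ is the radius of the initial level set.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Method & Queries\\
\hline
Subspace cubic Newton \cite{SSCN} & $nLR^2/\epsilon+nQ^{1/2}$\\
Optimal method with full Hessians \cite{CHJJS,KG} & $n^2+n^2Q^{2/7}$\\
Optimal lazy Hessian method \cite{ZCLZ} & $n^2+n^{8/7}Q^{2/7}$\\
Theorem~\ref{thm:upper} & $n^2+nQ^{2/7}+n^{5/4}Q^{1/4}$\\
Lower bound, Theorems~\ref{thm:lower} and~\ref{thm:quad} & $n^2+nQ^{2/7}$\\
\hline
\end{tabular}
\end{center}
Since $n^{5/4}Q^{1/4}=(n^2)^{1/8}(n^{8/7}Q^{2/7})^{7/8}$, the new bound is never worse than the lazy one, apart from logarithms. It becomes smaller once $Q\gg n^3$, and the gain reaches $n^{1/7}$ at $Q=n^7$. This does not contradict the lower bound of \cite{ZCLZ}, which concerns algorithms that see no Hessian entries between refreshes.

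\section{Conclusion}
Variable blocks remove the conditioning of the problem from the oracle complexity of \eqref{problem}, and fixed blocks cannot do so. Up to logarithms, the complexity is $n^2$ for $Q\le n^3$. In polynomially large dimension it is $nQ^{2/7}$ for all $Q\ge n^7$. Between these ranges our bounds differ by a factor of at most $n^{1/8}$, again up to logarithms, and we have not closed that gap. The algorithm chooses its blocks adaptively. We do not know whether the uniform sampling used by FCD can attain the same bound.

\end{document}
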